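# An exact criterion for strong convergence and perturbation resilience of Generalized Modular String-Averaging with infinitely many input operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad and Censor recently studied the strong convergence of Generalized Modular String-Averaging (GMSA) for a sequence of approximately shrinking operators with boundedly regular fixed point sets. They assume an admissible control, a bounded number of recursive steps, and weights and relaxation parameters bounded away from zero. We replace these assumptions by one divergent-series condition on the scheme. This condition implies strong convergence and bounded perturbation resilience for schemes of arbitrary size, with no nonexpansiveness assumption. For schemes of bounded string length, with arbitrary weights, averaging depth and control, it is also necessary. Whenever it fails, we construct continuous cutters, whose fixed point sets are linearly regular subspaces, for which an unperturbed orbit stays away from the solution set. We deduce exactly which controls guarantee convergence, and exactly how fast the number of recursive steps may grow.

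## 1. Introduction

String-averaging originates in the work of Censor, Elfving and Herman [9]. Reich and Zalas [18] turned it into a modular procedure, in which each iteration is assembled from finitely many input operators by relaxations, convex combinations and compositions. Barshad, Gibali and Reich [5] admitted infinitely many input operators and called the result Generalized Modular String-Averaging (GMSA).

The main theorem of Barshad and Censor [3, Theorem 3.2] concerns approximately shrinking, strongly quasi-nonexpansive input operators with boundedly regular fixed point sets. It asserts norm convergence to a common fixed point when each index recurs with bounded gaps, the number of recursive steps is bounded, and all weights and relaxation parameters are bounded below. Perturbation resilience is obtained there when the iteration operators are also nonexpansive. A bound on the lengths of the compositions is needed as well. It is explicit in [3, Corollary 3.3], and Example 5.4 shows that it cannot be omitted from the theorem.

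We ask which schemes converge for all such input operators. Our answer is the *window condition* (W) of Definition 2.4, which involves only the numerical data of the scheme.

- Condition (W) implies strong convergence and bounded perturbation resilience for every GMSA scheme (Theorem 3.4). Gaps, recursion depth and string lengths may be unbounded, weights and relaxation parameters may tend to zero, and the operators may be discontinuous.
- If the string lengths are bounded, then (W) is **necessary and sufficient** (Theorem 4.5). This class contains all GMSA procedures of bounded size, and all block-iterative schemes with arbitrary weights.

For finitely many operators in $\mathbb R^d$, block-iterative methods converge as soon as each operator receives infinite total weight [1, 11]. For finitely many projections in Hilbert space, every repetitive control works if all subfamilies are boundedly regular [6]. For infinite families, repetition is insufficient even in the plane [12, Example 4.1]. Sufficient conditions for infinite families were given by Combettes [12, 13] and, for string-averaging projections in $\mathbb R^d$ with small weights and long strings, by Kong, Pajoohesh and Herman [16]. Work subsequent to [3] treats the inconsistent case [4], remotest operator controls [10], and weak convergence of products of linear projections [14]. I know of no earlier necessary and sufficient condition in the setting of [3].

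Several ingredients of the proofs are borrowed. Applying the Cauchy–Schwarz inequality on time windows whose reciprocal lengths have a divergent sum is the idea behind the quasi-cyclic order of Tseng and Bertsekas [20, 19]; see also [2]. Errors are handled by the quasi-Fejér argument of [13], and Lemma 3.1 is related to estimates in [8]. Rotating an orbit slowly through an orthonormal sequence is familiar from [15, 17]. The new elements are the reduced window length, which makes the condition exact, and the construction of a counterexample for *every* scheme of bounded string length that violates it.

Section 2 contains the definitions. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 gives the applications.

## 2. Preliminaries

We use the following notation.

- $\mathbb N=\{0,1,2,\dots\}$, and a *window* is a nonempty finite interval of $\mathbb N$.
- $\mathcal H$ is a real Hilbert space, $d(x,D)$ is the distance from $x$ to $D$, and $P_D$ is the metric projection onto $D$.
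- For input operators $U_i:\mathcal H\to\mathcal H$, $i\in\mathbb N$, we put $C_i:=\operatorname{Fix}U_i$ and $C:=\bigcap_iC_i$.

### 2.1. Algorithmic operators and regularity

An operator $U$ is *$\rho$-strongly quasi-nonexpansive* if
$$\|Uy-z\|^2\le\|y-z\|^2-\rho\|Uy-y\|^2\qquad(y\in\mathcal H,\ z\in\operatorname{Fix}U).$$
It is *quasi-nonexpansive* if this holds with $\rho=0$, and a *cutter* if it holds with $\rho=1$. Fixed point sets of quasi-nonexpansive operators are closed and convex [7].

The operator $U$ is *approximately shrinking* if, for bounded sequences, $\|Uy^k-y^k\|\to0$ implies $d(y^k,\operatorname{Fix}U)\to0$. The family $\{C_i\}$ is *boundedly regular* if, for bounded sequences, $d(y^k,C_i)\to0$ for every $i$ implies $d(y^k,C)\to0$.

### 2.2. The GMSA procedure

An *atom* with index $i$ is a formal expression $Id+\alpha(U_i-Id)$ with $\alpha\in(0,2]$. A *module* is built from atoms by finitely many compositions and convex combinations with positive weights. A *scheme* is a sequence $(T_k,\lambda_k)_{k\in\mathbb N}$ of modules $T_k$ and numbers $\lambda_k\in(0,2]$. Substituting operators for the symbols $U_i$ gives the following method.

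**Algorithm 2.1.** Choose $x^0\in\mathcal H$ and set $x^{k+1}:=S_kx^k$, where $S_k:=Id+\lambda_k(T_k-Id)$.

Such a sequence is an *exact orbit*. An *inexact orbit* is any sequence with $\sum_k\|x^{k+1}-S_kx^k\|<\infty$.

In [3], the module $T_k$ is built in $N_k$ recursive steps. The $n$-th step forms an atom, or a convex combination or composition of $P_n^k$ input operators or earlier modules. Let $I_k$ be the set of indices occurring in $T_k$. The control $\{I_k\}$ is *admissible* if for each $i$ there is $M_i$ such that, among any $M_i$ consecutive sets $I_k$, one contains $i$.

**Definition 2.2.** A family $\{U_i\}$ is a *regular input* for a scheme if the following hold for some $\sigma\in(0,1]$.

(R1) Each $U_i$ is quasi-nonexpansive and approximately shrinking, $C\ne\emptyset$, and $\{C_i\}$ is boundedly regular.

(R2) Every atom $A=Id+\alpha(U_i-Id)$ of the scheme satisfies
$$\|Ay-z\|^2\le\|y-z\|^2-\sigma\alpha\|U_iy-y\|^2\qquad(y\in\mathcal H,\ z\in C_i).$$

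(R3) Whenever $\lambda_k>1$,
$$\|T_ky-z\|^2\le\|y-z\|^2-(\lambda_k-1+\sigma)\|T_ky-y\|^2\qquad(y\in\mathcal H,\ z\in C).$$

**Remark 2.3.** The hypotheses of [3, Theorem 3.2(ii)] include (R1). In addition, each atom there either has $\alpha=1$ and a $\frac12$-strongly quasi-nonexpansive operator, or has $\alpha\le2-\varepsilon$ and a cutter. Finally, $T_k$ is $\rho$-strongly quasi-nonexpansive and $\lambda_k\le1+\rho-\varepsilon$. Hence those inputs are regular, with $\sigma=\min\{\varepsilon,\frac12\}$.

### 2.3. The window condition

We attach to a module $V$ its *string length* $s(V)$, its *weights* $w_i(V)$, with sum $w(V)$, and its *access weights* $\kappa_i(V)$.

- For an atom with parameter $\alpha$, put $s=1$. Put $w_i=\kappa_i=\alpha$ if its index is $i$, and $w_i=\kappa_i=0$ otherwise.
- For $V=\sum_q\omega_qV_q$, put $s(V)=\max_qs(V_q)$, $w_i(V)=\sum_q\omega_qw_i(V_q)$ and $\kappa_i(V)=\sum_q\omega_q\kappa_i(V_q)$.
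- For $V=V_2V_1$, put $s(V)=s(V_1)+s(V_2)$, $w_i(V)=w_i(V_1)+w_i(V_2)$ and, with $1/0=\infty$,
$$\frac1{\kappa_i(V)}=\min\Big\{\frac1{\kappa_i(V_1)},\ w(V_1)+\frac1{\kappa_i(V_2)}\Big\}.$$

The last rule is associative. For a scheme, put $w_{k,i}:=\lambda_kw_i(T_k)$ and $\kappa_{k,i}:=\lambda_k\kappa_i(T_k)$. For a window $W$ and $m,n\in\mathbb N$, define
$$c_m(W):=\min_{i\le m}\sum_{k\in W}\kappa_{k,i},\qquad \ell_n(W):=\min_g\sum_{k\in W}\ \sum_{i\ne g(k)}w_{k,i},$$
where $g$ ranges over the maps $W\to\{0,\dots,n\}$ that change value at most $n$ times. Thus the *reduced length* $\ell_n(W)$ is the weight that remains when one index is discarded on each of at most $n+1$ pieces of $W$. We put $\ell_n(\emptyset)=0$ and write $W^-$ for $W$ without its last element.

**Definition 2.4.** A scheme satisfies the *window condition* if for every $m$ there are $n$ and pairwise disjoint windows $W_1,W_2,\dots$ such that
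$$\sum_{j}\min\Big\{c_m(W_j),\ \frac1{1+\ell_n(W_j^-)}\Big\}=\infty.\tag{W}$$

Clearly, $\ell_n$ is nonincreasing in $n$. Appending a step $k$ at either end of a window increases $\ell_n$ by an amount between $0$ and $\sum_iw_{k,i}$. For adjacent windows,
$$\ell_{2n+1}(W\cup W')\le\ell_n(W)+\ell_n(W').\tag{2.1}$$

## 3. Strong convergence and perturbation resilience of GMSA methods

We evaluate a module $V$ at $x$ by treating factors from right to left and summands one after another. Each occurrence of an atom gives a *call* $a$, with an index $i_a$, an evaluation point $y_a$ and a residual $r_a:=U_{i_a}y_a-y_a$. Its weight $w_a>0$ is the parameter of the atom times the weights of all convex combinations enclosing it. Put
$$E_V(x):=\sum_aw_a\|r_a\|^2.$$

**Lemma 3.1.** *Let $V$ be a module, let $D$ be a convex set that each of its atoms maps into itself, and let $x\in D$.*

*(i) We have $Vx-x=\sum_aw_ar_a$, $\sum_{i_a=i}w_a=w_i(V)$, $w(V)\le2s(V)$ and $\|Vx-x\|^2\le w(V)E_V(x)$. Each $y_a-x$ is a nonnegative combination of residuals of earlier calls, with coefficient sum at most $2s(V)$.*

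*(ii) Let $\Psi$ be convex. If each atom $A=Id+\alpha(U_i-Id)$ of $V$ satisfies $\Psi(Ay)\le\Psi(y)+\alpha\psi_i(y)$ on $D$, then $\Psi(Vx)\le\Psi(x)+\sum_aw_a\psi_{i_a}(y_a)$.*

*(iii) If $f$ is $1$-Lipschitz and $0\le f(y)\le\|U_iy-y\|$ on $D$, then $\kappa_i(V)f(x)^2\le E_V(x)$.*

*(iv) For every $z\in\mathcal H$,*
$$\Big|\langle Vx-x,x-z\rangle-\sum_aw_a\langle r_a,y_a-z\rangle\Big|\le s(V)E_V(x).$$

*(v) We have $\kappa_i(V)\le w_i(V)\le\Gamma(s(V))\kappa_i(V)$, where $\Gamma(1)=1$ and $\Gamma(s)=(2+s^2)\Gamma(s-1)$.*

**Proof.** We use induction on the construction of $V$. Part (i) follows from the definitions and the Cauchy–Schwarz inequality. The other parts hold for atoms and pass to convex combinations by averaging, with Jensen's inequality in (ii).

Let $V=V_2V_1$. Put $y=V_1x$, $E_1=E_{V_1}(x)$, $E_2=E_{V_2}(y)$ and $s_q=s(V_q)$, so that $E_V(x)=E_1+E_2$. Part (ii) follows by addition.

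For (iii), we have $\kappa_i(V_1)f(x)^2\le E_1$. If $\kappa_i(V_2)>0$, then also
$$f(x)\le\|y-x\|+f(y)\le\sqrt{w(V_1)E_1}+\sqrt{E_2/\kappa_i(V_2)}\le\sqrt{\big(w(V_1)+1/\kappa_i(V_2)\big)(E_1+E_2)}.$$

In (iv), the only new term is $\langle V_2y-y,x-y\rangle$. Its modulus is at most $2\sqrt{s_1E_1s_2E_2}\le s_1E_2+s_2E_1$.

In (v), the first inequality is clear. The second follows from $\kappa_i(V_1)\le\kappa_i(V)$ and
$$\kappa_i(V_2)\le\big(1+w(V_1)\kappa_i(V_2)\big)\kappa_i(V)\le(1+4s_1s_2)\kappa_i(V)\le(1+s(V)^2)\kappa_i(V).\qquad∎$$

In the next two lemmas we fix a scheme, a regular input, a point $z\in C$ and an inexact orbit $\{x^k\}$. We put
$$\beta_k:=\|x^{k+1}-S_kx^k\|,\qquad \Delta_k:=\|x^k-z\|^2-\|T_kx^k-z\|^2,$$
$$\mathcal E_k:=\lambda_kE_{T_k}(x^k),\qquad G_k:=\lambda_k\Delta_k+\lambda_k|1-\lambda_k|\,\|T_kx^k-x^k\|^2.$$

**Lemma 3.2.** *We have $\|x^{k+1}-z\|\le\|x^k-z\|+\beta_k$, $0\le\sigma\mathcal E_k\le G_k$ and $\sum_kG_k<\infty$.*

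**Proof.** By (R2) and Lemma 3.1(ii) with $\Psi=\|\cdot-z\|^2$, we have $\Delta_k\ge\sigma E_{T_k}(x^k)$. Moreover,
$$D_k:=\|x^k-z\|^2-\|S_kx^k-z\|^2=\lambda_k\Delta_k+\lambda_k(1-\lambda_k)\|T_kx^k-x^k\|^2.$$
If $\lambda_k\le1$, then $D_k=G_k$. Otherwise (R3) gives $(\lambda_k-1)\|T_kx^k-x^k\|^2\le\Delta_k/(1+\sigma)$, whence $G_k\le3D_k/\sigma$.

In particular $D_k\ge0$. This proves the first assertion and shows that $R:=\sup_k\|x^k-z\|$ is finite. Finally, the inequality $D_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+2R\beta_k$ shows that $\sum_kD_k<\infty$. ∎

Let $D$ be a closed ball centered at $z$ that contains the orbit. Every atom maps $D$ into itself. By approximate shrinking, for every $i$ and $\delta>0$ there is $\mu_i(\delta)>0$ such that
$$y\in D,\quad d(y,C_i)\ge\delta\quad\Longrightarrow\quad\|U_iy-y\|\ge\mu_i(\delta).\tag{3.1}$$

The next lemma says that, late in the iteration, a single operator cannot carry the orbit over a fixed distance. This is why an index may be discarded in $\ell_n$.

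**Lemma 3.3.** *For every $i$ and $\delta>0$ there is $b>0$ such that, for all sufficiently large $p$ and all $q>p$ with $\|x^q-x^p\|\ge\delta$,*
$$\Big(\sum_{k=p}^{q-1}\mathcal E_k\Big)\Big(\sum_{k=p}^{q-1}\sum_{i'\ne i}w_{k,i'}\Big)\ge b.$$

**Proof.** We choose a center $u$ and a radius $\tau$ as follows.

*Case 1:* If $d(x^p,C_i)\le\delta/4$, take $u=P_{C_i}x^p$ and $\tau=\delta/2$.

*Case 2:* Otherwise take $u=x^p$ and $\tau=\delta/8$.

Let $\Phi(y):=-\big(\max\{0,1-\|y-u\|^2/\tau^2\}\big)^2$. This is a nonpositive, nondecreasing function of $\|y-u\|$. Both $\Phi$ and $\nabla\Phi$ are Lipschitz, with a constant $L$ depending only on $\delta$. In either case, $\Phi(x^q)=0$ and $\Phi(x^p)\le-9/16$.

Consider an atom $A$ and a point $y\in D$, and write $Ay=y+\alpha r$, where $r$ is the residual. We always have $\Phi(Ay)-\Phi(y)\le L\alpha\|r\|$.

Suppose that $A$ has index $i$. In Case 1, $\Phi(Ay)\le\Phi(y)$ because $u\in C_i$. In Case 2 the same holds if $\|y-u\|\ge\tau$, and otherwise (3.1) gives $\|r\|\ge\mu:=\mu_i(\delta/8)$. Thus $\Phi(Ay)-\Phi(y)\le L\alpha\|r\|^2/\mu$ for all atoms with index $i$.

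Put $M:=L(1+1/(\sigma\mu))$. The function $\Psi:=\Phi+M\|\cdot-z\|^2$ is convex. By (R2), atoms with index $i$ do not increase it on $D$, and other atoms increase it by at most $L\alpha\|r\|$. Lemma 3.1(ii) yields
$$\Phi(T_kx^k)-\Phi(x^k)\le M\Delta_k+L\sum_{i_a\ne i}w_a\|r_a\|,$$
where the sum is over calls of step $k$.

The convexity of $\frac L2\|\cdot\|^2+\Phi$ when $\lambda_k\le1$, and of $\frac L2\|\cdot\|^2-\Phi$ when $\lambda_k>1$, gives
$$\Phi(S_kx^k)-\Phi(x^k)\le\lambda_k\big(\Phi(T_kx^k)-\Phi(x^k)\big)+\tfrac L2\lambda_k|1-\lambda_k|\,\|T_kx^k-x^k\|^2.$$
Summing over $k$, we obtain
$$\frac9{16}\le\sum_{k\ge p}(MG_k+L\beta_k)+L\sum_{k=p}^{q-1}\lambda_k\sum_{i_a\ne i}w_a\|r_a\|.$$
The first sum is at most $1/16$ for large $p$. The Cauchy–Schwarz inequality now gives the assertion with $b=1/(4L^2)$. ∎

**Theorem 3.4.** *Let a scheme satisfy (W), and let $\{U_i\}$ be a regular input for it.*

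*(i) Every inexact orbit, and in particular every exact orbit, converges in norm to a point of $C$.*

*(ii) Algorithm 2.1 is bounded perturbation resilient: if $y^{k+1}=S_k(y^k+b^k)$ and $\sum_k\|b^k\|<\infty$, then $\{y^k\}$ converges in norm to a point of $C$.*

**Proof.** (i) The first inequality of Lemma 3.2 holds for every $z\in C$. Hence $d(x^k,C)$ converges, and
$$\|x^q-x^p\|\le2d(x^p,C)+\sum_{k\ge p}\beta_k\qquad(q>p).$$
It therefore suffices to show that $d(x^k,C)\to0$.

Suppose that the limit is positive. Then there are $m$ and $\delta>0$ such that
$$\max_{i\le m}d(x^k,C_i)\ge3\delta\quad\text{for all large }k.\tag{3.2}$$
Indeed, otherwise a subsequence would satisfy $\max_{i\le m}d(x^{k_m},C_i)<1/m$, contrary to bounded regularity.

Apply Lemma 3.1(iii) to $f(y)=\min\{\mu_i(\delta),\max\{0,d(y,C_i)-\delta\}\}$. It gives $b_1>0$ such that
$$i\le m,\quad d(x^k,C_i)\ge2\delta\quad\Longrightarrow\quad\mathcal E_k\ge b_1\kappa_{k,i}.\tag{3.3}$$

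Take the number $n$ that (W) provides for this $m$. Let $W$ be a window whose first element $p$ is large.

*Case 1:* $\|x^k-x^p\|\le\delta$ for all $k\in W$. By (3.2), some $i\le m$ satisfies $d(x^k,C_i)\ge2\delta$ throughout $W$. By (3.3), $\sum_{k\in W}\mathcal E_k\ge b_1c_m(W)$.

*Case 2:* $\|x^q-x^p\|>\delta$ for some $q\in W$. Let $g$ attain $\ell_n(W^-)$. The interval $[p,q)$ splits into at most $n+1$ pieces on which $g$ is constant. Across one of them the orbit moves by at least $\delta/(n+1)$. Apply Lemma 3.3 to that piece, with $i\le n$ the value of $g$ on it. We get $\ell_n(W^-)\sum_{k\in W}\mathcal E_k\ge b_2$, where $b_2>0$ does not depend on $W$.

In both cases,
$$\sum_{k\in W}\mathcal E_k\ge\min\{b_1,b_2\}\min\Big\{c_m(W),\frac1{1+\ell_n(W^-)}\Big\}.$$
Now (W) gives $\sum_k\mathcal E_k=\infty$, contradicting Lemma 3.2.

(ii) The points $x^k:=y^k+b^k$ satisfy $x^{k+1}-S_kx^k=b^{k+1}$, so (i) applies. ∎

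## 4. The necessity of the window condition

Throughout this section we assume that $s(T_k)\le P$ for all $k$, and we put
$$B:=4P,\qquad K:=8P,\qquad\theta:=\frac1{2K},\qquad\bar c_m(W):=\min_{i\le m}\sum_{k\in W}w_{k,i}.$$
Note that $\sum_iw_{k,i}\le B$.

### 4.1. Test families and transition windows

We call $\{U_i\}$ a *test family* if the $U_i$ are continuous and approximately shrinking, the $C_i$ are closed linear subspaces, and, for some $m$ and all $i$ and $y$,
$$U_iy-y\perp C_i,\qquad\langle U_iy-y,y\rangle\le-K\|U_iy-y\|^2,\qquad\sum_{i'\le m}d(y,C_{i'})^2\ge\|y\|^2.\tag{4.1}$$

**Lemma 4.1.** *A test family is a regular input with $C=\{0\}$, and all the operators $U_i$ and $T_k$ are cutters.*

**Proof.** The first two relations in (4.1) show that $U_i$ is a cutter and that (R2) holds with $\sigma=1$. The third gives $C=\{0\}$ and bounded regularity. For $z\in\bigcap_{i\in I_k}C_i$, Lemma 3.1(i) and (iv) give
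$$\langle T_kx-x,x-z\rangle\le-7P\,E_{T_k}(x)\le-\tfrac72\|T_kx-x\|^2.\tag{4.2}$$
Hence $\operatorname{Fix}T_k=\bigcap_{i\in I_k}C_i$ and $T_k$ is $6$-strongly quasi-nonexpansive. This implies (R3). ∎

In particular, test families satisfy the operator hypotheses of [3, Theorem 3.2(ii)] with $\rho=1$.

**Lemma 4.2.** *Suppose that (W) fails for $m$, and that $\sum_kw_{k,i}=\infty$ for all $i\le m$. Then there are disjoint windows $A_1<A_2<\cdots$ and integers $\nu_j\to\infty$ such that*
$$\sum_j\frac1{\ell_{\nu_j}(A_j)}<\infty\qquad\text{and}\qquad\sum_j\bar c_m(J_j)<\infty,$$
*where $J_j$ is the smallest window containing $A_j\cup A_{j+1}$.*

**Proof.** Put $h_n(W):=\min\{\bar c_m(W),1/(1+\ell_n(W))\}$. By Lemma 3.1(v) and the failure of (W), each $h_n$ has a finite sum over every disjoint family of windows.

Consequently, there are $k_0<k_1<\cdots$ such that $\sum h_{2n+1}\le2^{-n}$ for every disjoint family in $[k_n,\infty)$. Otherwise, finite families with sum greater than $2^{-n}$ would occur arbitrarily late, and could be concatenated into a divergent one.

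From now on we consider only windows in $[k_0,\infty)$. Put
$$\nu(k):=\max\{n:k_n\le k\},\qquad\ell(W):=\ell_{2\nu(\min W)+1}(W).$$
Call $W$ *light* if $\bar c_m(W)<1/(1+\ell(W))$, and *heavy* otherwise. Every disjoint family satisfies
$$\sum_{W\text{ light}}\bar c_m(W)+\sum_{W\text{ heavy}}\frac1{1+\ell(W)}\le2.\tag{4.3}$$

Singletons have $\ell\le B$, so only finitely many of them are heavy. Choose $t_0$ beyond these. Let $t_{j+1}>t_j$ be the least integer for which $[t_j,t_{j+1}]$ is heavy; it exists because the total weights are infinite. Then $W_j:=[t_j,t_{j+1})$ is light, and $\ell([t_j,t_{j+1}])\le\ell(W_j)+B$. Applying (4.3) separately to even and odd $j$ gives
$$\sum_j\frac1{1+\ell(W_j)}<\infty.\tag{4.4}$$
After discarding finitely many terms, we have $\ell(W_j)\ge4B$ for all $j$.

Let $W_j'$ be the shortest initial segment of $W_j$ with $\ell_{\nu(t_j)}(W_j')\ge\ell(W_j)/4$, and put $W_j'':=W_j\setminus W_j'$. By minimality, $\ell_{\nu(t_j)}(W_j')\le\ell(W_j)/2$. Hence (2.1) gives $\ell_{\nu(t_j)}(W_j'')\ge\ell(W_j)/2$.

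We next place a light window across each boundary $t_j$. Put $p_j^*:=\lfloor\frac14\min\{\ell(W_{j-1}),\ell(W_j)\}\rfloor$. For an integer $0\le p\le p_j^*$, let $Z_j^1(p)$ be the shortest final segment of $W_{j-1}''$, and $Z_j^2(p)$ the shortest initial segment of $W_j'$, on which $\ell_{\nu(t_{j-1})}\ge p$. By (2.1), their union $Z_j(p)$ satisfies $\ell(Z_j(p))\le2(p+B)$ when $p\ge1$.

Let $p_j\le p_j^*$ be the largest $p$ for which $Z_j(p)$ is empty or light. Then either $p_j=p_j^*$ or $Z_j(p_j+1)$ is heavy. The sets $W_{j-1}''\cup W_j'$ are disjoint, so (4.3) and (4.4) give $\sum_j1/(1+p_j)<\infty$.

Discard finitely many initial terms so that $p_j\ge1$, and list the windows $Z_j^1(p_j),Z_j^2(p_j)$ in increasing order, each with the integer $\nu(t_{j-1})$. The first required series then converges. The hulls of consecutive windows in this list are the $Z_j(p_j)$ and the $W_j$. These form two families of pairwise disjoint light windows, so the second series converges by (4.3). ∎

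### 4.2. The subspaces and a steering lemma

Assume the hypotheses of Lemma 4.2. Let $i_j\le m$ attain the minimum in $\bar c_m(J_j)$, and put
$$\zeta_j:=\frac1{\ell_{\nu_j}(A_j)}+\bar c_m(J_{j-1})+\bar c_m(J_j),$$
omitting the middle term for $j=1$. Since $\sum_j\zeta_j<\infty$, we can choose nondecreasing integers $n_j\to\infty$ so slowly that, after discarding finitely many windows and renumbering,
$$n_j^8\le\nu_j,\qquad\sum_jn_j^{14}\zeta_j\le1.\tag{4.5}$$
By discarding more windows, we may take $n_1$ as large as needed in terms of $P$. All constants implied by $O(\cdot)$ below depend only on $P$.

Let
$$\mathcal H:=\mathbb Rh\oplus F\oplus H_0\oplus H_1\oplus\cdots,\qquad X_j:=F\oplus H_0\oplus\cdots\oplus H_j.$$
Here $h$ is a unit vector, $F=\ell^2$, and $H_j$ is a plane with orthonormal basis $e_j,e_j'$. Define
$$C_i:=\overline{\operatorname{span}}\big\{\cos(i/n_j^2)\,e_j+\sin(i/n_j^2)\,e_j':\ j\ge1,\ i\le n_j,\ i\ne i_j\big\},$$
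and put $Q_i:=Id-P_{C_i}$. Each summand of $\mathcal H$ is invariant under all the $Q_i$ and is orthogonal to some $C_i$ with $i\le m$. Thus $\sum_{i\le m}Q_i\ge Id$, which is the third relation in (4.1).

**Lemma 4.3.** *Let $j\ge1$, let $n=n_j$, and let $\gamma:[0,\pi/2]\to X_j$ be $1$-Lipschitz. There are vectors $v_{k,i}\in X_j\cap C_i^\perp$, for $k\in A_j$ and $i\in\mathbb N$, with the following properties.*

*(i) $\|v_{k,i}\|\le48n^4\zeta_j$ and $\sum_{k,i}w_{k,i}\|v_{k,i}\|\le24n^4$.*

*(ii) Each partial sum $\gamma(0)+\sum_{l\in A_j,\,l<k}\sum_iw_{l,i}v_{l,i}$ lies within $24n^{-4}$ of the range of $\gamma$. The complete sum equals $\gamma(\pi/2)$.*

*(iii) A vector of $F$ that is orthogonal to the range of $\gamma$ is orthogonal to every $v_{k,i}$.*

**Proof.** Put $N:=n^8$ and $L:=\ell_{\nu_j}(A_j)/(2N)$. By (4.5), $L\ge n^6/2\ge B$.

Successively cut off from $A_j$ the shortest initial blocks on which $\sum_k\sum_{i'\ne i}w_{k,i'}\ge L$ for every $i\le n$. On each block, and on the final remainder, this sum is less than $L+B$ for some $i\le n$. If fewer than $N$ blocks were obtained, then, since $N\le\nu_j$, we would have $\ell_{\nu_j}(A_j)<N(L+B)\le2NL$. This contradicts the definition of $L$. We keep the first $N$ blocks and set $v_{k,i}=0$ outside them.

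Fix the $q$-th block, and let $M_i$ be the sum of $w_{k,i}$ over it. Put
$$\pi_i:=\frac{\min\{M_i,L\}}{\sum_{i'}\min\{M_{i'},L\}}.$$
For $i\le n$ we have $\sum_{i'\ne i}\min\{M_{i'},L\}\ge L$. Hence $\pi_i\le\frac12$ for $i\le n$, and $\pi_i\le M_i/L$ for all $i$.

Unless $i=i'\le n$, the following holds on $X_j$:
$$Q_i+Q_{i'}\ge\big(1-\cos(n^{-2})\big)Id\ge(3n^4)^{-1}Id.$$
Indeed, on each summand either one of the two projections is the identity, or they project onto two lines in a plane that meet at an angle in $[n^{-2},1]$. The excluded pairs have total weight $\sum_{i\le n}\pi_i^2\le\frac12$. Therefore, on $X_j$,
$$Q:=\sum_i\pi_iQ_i=\frac12\sum_{i,i'}\pi_i\pi_{i'}(Q_i+Q_{i'})\ge(12n^4)^{-1}Id.$$

Let $u:=\gamma(\frac{q\pi}{2N})-\gamma(\frac{(q-1)\pi}{2N})$, so that $\|u\|\le2/N$. For $k$ in the block, put $v_{k,i}:=(\pi_i/M_i)Q_iQ^{-1}u$, with $v_{k,i}=0$ if $M_i=0$. Then, with sums taken over this block,
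$$\sum_{k,i}w_{k,i}v_{k,i}=u,\qquad\sum_{k,i}w_{k,i}\|v_{k,i}\|\le24n^{-4},\qquad\|v_{k,i}\|\le\frac{24n^4}{NL}\le48n^4\zeta_j.$$
This proves (i) and (ii). Part (iii) holds because $Q$ and all the $Q_i$ are the identity on $F$. ∎

### 4.3. The counterexample and the characterization

**Proposition 4.4.** *If (W) fails, then there is a test family in a separable Hilbert space that has an exact orbit with $\inf_k\|x^k\|>0$.*

**Proof.** Suppose first that $\sum_kw_{k,i}<\infty$ for some $i$. Take $\mathcal H=\mathbb R$, $U_i=(1-\theta)Id$, all other operators equal to $Id$, and $x^0=1$. The evaluation points of step $k$ lie in $[0,x^k]$, so $x^{k+1}\ge(1-\theta w_{k,i})x^k$. Since $\theta w_{k,i}\le\frac14$, we get $\inf_kx^k>0$.

Otherwise, Subsection 4.2 applies. We prescribe the values of the $U_i$ call by call, so that the orbit turns from $e_{j-1}$ to $e_j$ during $A_j$. Afterwards we extend the operators to $\mathcal H$. Parts (i) and (iv) of Lemma 3.1, and hence (4.2), involve only values at evaluation points, so they are available during the construction.

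**Step 1: The plan for one stage.** Put $\tau_0=0$, $\tau_j=\min A_j$ for $j\ge1$, $n_0=n_1$ and $\zeta_0=\zeta_1$. Stage $j$ consists of the steps $\tau_j\le k<\tau_{j+1}$. Within it we write $n=n_j$. Start from
$$x^0:=(1-16n_0^{-2})^{1/2}e_0+4n_0^{-1}h.$$
In stage $0$, let $\gamma$ be the constant curve $(1-16n_0^{-2})^{1/2}e_0$, and put $v_{k,i}=0$.

We shall show that, at the start of each stage $j\ge1$,
$$x^{\tau_j}=\xi+th,\qquad\xi\in X_{j-1},\qquad\frac3{n_{j-1}}\le t\le\frac5{n_{j-1}},\qquad\frac12\le\|x^{\tau_j}\|^2\le1.\tag{4.6}$$
Given this, define
$$\gamma(\phi):=\cos\phi\;\xi+\sin\phi\,\big(\|x^{\tau_j}\|^2-16n^{-2}\big)^{1/2}e_j.$$
Since $\xi\perp e_j$, this curve is $1$-Lipschitz, and
$$\|x^{\tau_j}\|^2-\|\gamma(\phi)\|^2=t^2\cos^2\phi+16n^{-2}\sin^2\phi\in[9n^{-2},\,25n_{j-1}^{-2}].\tag{4.7}$$
In stage $0$ the left side equals $16n^{-2}$. Take $v_{k,i}$ from Lemma 4.3 for $k\in A_j$, and put $v_{k,i}=0$ in the rest of the stage.

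Choose numbers $\delta_k>0$ whose sum over stage $j$ is at most $\zeta_j$. Let $\Pi_{k,i}$ be the orthogonal projection onto $\operatorname{span}\{e_l:k\in J_l,\ i_l=i\}$. Its range is orthogonal to $C_i$. Stage $j$ meets no $J_l$ other than $J_{j-1}$ and $J_j$, so
$$\sum_{k\text{ in stage }j}\ \sum_{i:\ \Pi_{k,i}\ne0}w_{k,i}\le\zeta_j.\tag{4.8}$$

**Step 2: The residuals.** Call a point $y$ *safe* if $\|y\|\le1$ and $\langle y,h\rangle\ge1/n$. Suppose that step $k$ calls $U_i$ at a safe point $y$ where it has not yet been defined. Choose a previously unused vector $f$ of the standard basis of $F$, the *marker* of this call. Put $v:=v_{k,i}+\delta_kf$ and $U_iy:=y+r$, where
$$r:=v-\frac{\langle v,y\rangle+11Kn^2\|v\|^2}{\langle y,h\rangle}\,h-\theta\,\Pi_{k,i}y.\tag{4.9}$$

By Lemma 4.3(iii), all markers of the current stage are orthogonal to $v_{k,i}$. Thus $0<\|v\|\le49n^4\zeta_j=O(n^{-10})$. For large $n_1$ we have $11Kn^2\|v\|\le1$, and therefore
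$$|\langle r,h\rangle|\le2n\|v\|=O(n^{-9}),\qquad\|r\|^2\le10n^2\|v\|^2+2\theta^2\|\Pi_{k,i}y\|^2.\tag{4.10}$$
It follows that
$$r\perp C_i,\qquad-\langle r,y\rangle=11Kn^2\|v\|^2+\theta\|\Pi_{k,i}y\|^2>K\|r\|^2.\tag{4.11}$$

If the pair $(i,y)$ has occurred before, its old value must be reused. We claim that this happens only within a single step, so that all residuals of step $k$ have the form (4.9) for that $k$.

Assume the claim for all previous calls. A residual then has a positive coordinate along its own marker and zero coordinates along the other markers of its step. Also, every point evaluated up to and including the call that introduces a marker is orthogonal to that marker. Let $y$ be evaluated in step $k\ge1$.

- If $y\ne x^k$, then by Lemma 3.1(i) it has a positive coordinate along a marker of step $k$. So it was not evaluated in an earlier step.
- If $y=x^k$, let $f$ be the last marker introduced in step $k-1$. Then $\langle x^k,f\rangle>0$. All points evaluated in earlier steps are orthogonal to $f$, because the calls of step $k-1$ after the introduction of $f$ only repeat earlier pairs.

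This proves the claim.

**Step 3: The construction never stops.** Suppose that $\|x^k\|\le1$ and $\langle x^k,h\rangle\ge2/n$, as is the case at the start of a stage. By (4.11), an atom evaluated at a safe point does not increase the norm. By (4.10) and Lemma 3.1(i), the $h$-coordinate moves by $O(n^{-9})$ within the step. Induction over the calls shows that all evaluation points of step $k$ are safe. Hence $x^{k+1}$ is defined, and $\langle x^{k+1},h\rangle>0$.

By (4.2) with $z=0$, Lemma 3.1(iv) and (4.11),
$$0\le\|x^k\|^2-\|x^{k+1}\|^2\le2\lambda_k\langle x^k-T_kx^k,x^k\rangle\le-4\lambda_k\sum_aw_a\langle r_a,y_a\rangle.$$
Sum this over the steps of the stage performed so far. Using (4.11), (4.8) and Lemma 4.3(i), we get
$$0\le\|x^{\tau_j}\|^2-\|x^{k+1}\|^2=O(n^{10}\zeta_j)=O(n^{-4}).\tag{4.12}$$
By (4.8) and (4.9), the component of $x^{k+1}$ orthogonal to $h$ lies in $X_j$ and equals
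$$\gamma(0)+\sum_{l=\tau_j}^k\sum_iw_{l,i}v_{l,i}+O(\zeta_j)=\gamma(\phi)+O(n^{-4})\tag{4.13}$$
for some $\phi$. We can take $\phi=\pi/2$ once $A_j$ has been completed. Consequently,
$$\langle x^{k+1},h\rangle^2=\|x^{\tau_j}\|^2-\|\gamma(\phi)\|^2+O(n^{-4}).\tag{4.14}$$

By (4.7), $\langle x^{k+1},h\rangle\ge2/n$, so the induction continues. At the end of the stage, the right side of (4.14) is $16n^{-2}+O(n^{-4})$. The total loss of squared norm in all completed stages is $O(\sum_jn_j^{10}\zeta_j)=O(n_1^{-4})$. Thus (4.6) holds for the next stage. The whole orbit is therefore defined, and $\|x^k\|^2\ge\frac12$ for all $k$.

**Step 4: The position of the evaluation points.** Put $Y_k:=\operatorname{span}\{e_l:k\in J_l\}$. In stage $j\ge2$, this space is $\operatorname{span}\{e_{j-1},e_j\}$ during $A_j$, and $\mathbb Re_j$ afterwards. Applying (4.13) to the previous stage shows that $d(\xi,\mathbb Re_{j-1})\to0$ as $j\to\infty$. Hence (4.7), (4.13) and (4.14) give $d(x^k,Y_k)\to0$.

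Each residual of step $k$ is within $o(1)$ of $Y_k$. By Lemma 3.1(i), so is each evaluation point $y$ of that step, uniformly as $k\to\infty$.

Fix $i$. For large $k$, each vector $e_l$ spanning $Y_k$ either lies in the range of $\Pi_{k,i}$ or is within $1/n_l$ of $C_i$. By (4.11), the calls with index $i$ therefore satisfy
$$d(y,C_i)\le\|\Pi_{k,i}y\|+o(1)\le\sqrt{-\langle r,y\rangle/\theta}+o(1).\tag{4.15}$$

Moreover, (4.11) gives $\|r\|\le1/K$, so $\|y-x^k\|\le\frac14$ and $\|y\|\ge\frac14$. The evaluation points tend weakly to $0$, because they are bounded and approach $Y_k$. Hence they have no accumulation point in norm.

**Step 5: The extension.** Fix $i$. Let $y_1,y_2,\dots$ be the distinct points at which $U_i$ has been prescribed, with residuals $r_p$, and put $\eta_p:=-\langle r_p,y_p\rangle>0$. By Step 4 and the strict inequality in (4.11), there are pairwise disjoint closed balls $D_p$, centered at $y_p$ and of radius at most $2^{-p}$, on which
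$$-\langle r_p,y\rangle\ge\max\{K\|r_p\|^2,\ \eta_p/2\}.$$
This family of balls is locally finite. Choose continuous functions $\chi_p:\mathcal H\to[0,1]$, supported in $D_p$, with $\chi_p(y_p)=1$. Define
$$U_iy:=y+\sum_p\chi_p(y)\,r_p-\Big(1-\sum_p\chi_p(y)\Big)\theta\,Q_iy.$$

This operator is continuous and takes the prescribed values. For fixed $y$, the set $\{r\in C_i^\perp:\langle r,y\rangle\le-K\|r\|^2\}$ is convex. It contains $-\theta Q_iy$, and it contains $r_p$ if $y\in D_p$. So the first two relations in (4.1) hold, and they imply $C_i\subset\operatorname{Fix}U_i$.

Outside the balls, $\langle y-U_iy,y\rangle=\theta\,d(y,C_i)^2$. On $D_p$,
$$\langle y-U_iy,y\rangle\ge\min\{\eta_p/2,\ \theta\,d(y,C_i)^2\}.$$
Suppose that a bounded sequence satisfies $U_iy^l-y^l\to0$ and $\inf_ld(y^l,C_i)>0$. Then eventually $y^l\in D_{p_l}$, with $\eta_{p_l}\to0$. Hence $p_l\to\infty$, and (4.15) gives $d(y^l,C_i)\to0$, a contradiction.

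Applied to constant sequences, this shows that $\operatorname{Fix}U_i=C_i$. Applied to general sequences, it shows that $U_i$ is approximately shrinking. Thus $\{U_i\}$ is a test family, and $\{x^k\}$ is one of its exact orbits. ∎

**Theorem 4.5.** *For a scheme with $\sup_ks(T_k)<\infty$, the following statements are equivalent.*

*(i) The window condition (W) holds.*

*(ii) For every regular input in every real Hilbert space, every inexact orbit converges in norm to a common fixed point.*

*(iii) For every regular input in every real Hilbert space, every exact orbit converges in norm to a common fixed point.*

*(iv) For every test family in a separable Hilbert space, every exact orbit converges in norm to $0$.*

**Proof.** Theorem 3.4 gives (i)⇒(ii), and (ii)⇒(iii) is trivial. Lemma 4.1 gives (iii)⇒(iv), and Proposition 4.4 gives (iv)⇒(i). ∎

**Remark 4.6.** If $\lambda_k=1$ and each $T_k$ is a composition of atoms, we may *unroll* the scheme into one atom per step. The distance to each point of $C$ is nonincreasing along the unrolled orbit, so one orbit converges to a point of $C$ exactly when the other does. Theorem 4.5 therefore also decides this case for arbitrary string lengths.

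Without unrolling, (W) need not be necessary for unbounded lengths. For example, $T_k=U_k\cdots U_1U_0^{2^k}$ violates (W), while its unrolled form satisfies it. We also do not claim that (W) is necessary for the smaller class of nonexpansive inputs.

## 5. Applications to controls, superiorization and Dynamic String-Averaging

We first identify the exact replacement for admissibility. Let
$$\ell_n^0(W):=\min_g\big|\{k\in W:I_k\ne\{g(k)\}\}\big|,$$
where $g$ ranges over the same maps as in the definition of $\ell_n$.

**Corollary 5.1.** *Consider a GMSA scheme with bounded $N_k$ and $P_n^k$, all of whose weights and relaxation parameters are at least $\varepsilon>0$. It converges strongly to a common fixed point for every regular input and starting point if and only if, for every $m$, there are $n$ and disjoint windows $W_j$ with*
$$\{0,\dots,m\}\subset\bigcup_{k\in W_j}I_k\quad\text{for all }j,\qquad\sum_j\frac1{1+\ell_n^0(W_j)}=\infty.$$
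*In that case it is also bounded perturbation resilient.*

**Proof.** The string lengths are bounded. The numbers $w_{k,i}$ and $\kappa_{k,i}$ vanish for $i\notin I_k$, and lie between two positive constants for $i\in I_k$. Hence $1+\ell_n(W^-)$ and $1+\ell_n^0(W)$ are comparable. Also, $c_m(W)$ is bounded away from zero if $W$ uses all of $0,\dots,m$, and vanishes otherwise. Apply Theorems 4.5 and 3.4. ∎

**Example 5.2.** Each of the following controls satisfies the condition of Corollary 5.1.

(a) Any admissible control, using windows of constant length. This recovers [3, Theorem 3.2(ii),(iii)] for bounded $P_n^k$, without the nonexpansiveness assumption.

(b) Any control in which $i$ occurs in every interval $[k,k+M_i\sqrt{k+1}]$. Take $W_j=[M^2j^2,M^2(j+1)^2)$ with an integer $M\ge\max_{i\le m}M_i$.

(c) Almost every realization of independent, identically distributed sets $I_k$ in which each index has positive probability. This follows from the Borel–Cantelli lemma for consecutive windows of length $m+1$. The exceptional null set does not depend on the operators.

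(d) Let $f_k$ be the exponent of $2$ in $k+1$, an admissible sequence used in [3, 5]. Repeat each of its terms an arbitrary positive number of times, and use one index per step. The first $2^m$ terms of $\{f_k\}$ use exactly the indices $0,\dots,m$ and recur infinitely often as a block. Each stretched copy has $\ell^0_{2^m}=0$, however long it is.

Next we determine how far the bound on $N_k$ can be relaxed.

**Corollary 5.3.** *Let $p\ge2$ be an integer, let $\varepsilon\in(0,\frac12]$, and put $b:=\max\{p,1/\varepsilon\}$. Let $\bar N_k\ge2$ be a nondecreasing sequence of integers. Consider all GMSA schemes with an admissible control, $N_k\le\bar N_k$, compositions of at most $p$ factors, and weights and relaxation parameters at least $\varepsilon$. All these schemes converge strongly to a common fixed point, for every regular input and starting point, if and only if*
$$\sum_kb^{-\bar N_k}=\infty.$$

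**Proof.** By induction, a module $V$ formed within $n$ recursive steps satisfies $w(V)\le2b^n$, and $1/\kappa_i(V)\le2b^n/\varepsilon$ for each index $i$ occurring in it. Given $m$, put $M=\max_{i\le m}M_i$ and $W_j=[jM,(j+1)M)$. The $j$-th term of (W) is then at least a positive constant times $b^{-\bar N_{(j+1)M}}$. By monotonicity, divergence of the stated series implies (W).

Conversely, suppose that the series converges, and take $\lambda_k=1$.

*Case 1: $b=1/\varepsilon$.* In step $k$, put $V_0=U_0$, $V_n=\varepsilon V_{n-1}+(1-\varepsilon)U_{1+f_k}$ and $T_k=V_{\bar N_k}$. The control is admissible, $s(T_k)=1$, and $\sum_kw_{k,0}<\infty$. Thus (W) fails, and Theorem 4.5 applies.

*Case 2: $b=p$.* Put $q_k=p^{\bar N_k-2}$ and $T_k=(U_1U_0)^{q_k}U_{2+f_k}$. This module can be formed in $\bar N_k$ steps, and the control is admissible. In the unrolled scheme, a window that uses both indices $2$ and $3$ contains a whole string $(U_1U_0)^{q_k}$. It therefore satisfies $\ell_n(W^-)\ge q_k-n$. Disjoint windows contain different strings, so (W) fails for $m=3$. Apply Theorem 4.5 and Remark 4.6. ∎

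Thus $N_k$ may grow like $\log_b(k\log k)$, but not like $(1+\delta)\log_bk$ for any $\delta>0$.

The next example adapts the planar constructions in [12, Example 4.1] and [16, Section 2.1].

**Example 5.4.** Let $L(\phi)\subset\mathbb R^2$ be the line through $0$ at angle $\phi$. Let the $U_i$ enumerate the projections onto those lines for which $\phi/\pi$ is a dyadic rational. Put $q_k=2^{k+3}$, $\lambda_k=1$ and
$$T_k:=P_{L(2\pi)}\cdots P_{L(4\pi/q_k)}P_{L(2\pi/q_k)}P_{L(0)}=\cos^{q_k}(2\pi/q_k)\,P_{L(0)}.$$
Here $N_k=1$, every $T_k$ is a cutter, and each index occurs in all sufficiently late steps. The input is regular, since bounded regularity is automatic in finite dimensions.

However, $\prod_k\cos^{q_k}(2\pi/q_k)>0$, so the orbit of $(1,0)$ converges to a point outside $C=\{0\}$. Hence [3, Theorem 3.2(ii)] requires a restriction on the numbers $P_n^k$.

**Example 5.5 (Dynamic String-Averaging and superiorization).** Let $T_k$ be a convex combination, with weights $\omega_k(t)$, of string operators $U_{t(q)}\cdots U_{t(1)}$ of arbitrary lengths. If $\operatorname{pos}(i,t)$ is the first position of $i$ in the string $t$, then
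$$\kappa_{k,i}=\lambda_k\sum_{t\ni i}\frac{\omega_k(t)}{\operatorname{pos}(i,t)}.$$
One-step windows show that (W) holds whenever $\sum_k\min_{i\le m}\kappa_{k,i}=\infty$ for every $m$. Sufficient conditions of this kind, for projections in $\mathbb R^d$, go back to [16].

Finally, the superiorized method of [3, Algorithm 4.1] has the form
$$y^{k+1}=S_k\Big(y^k+\sum_n\beta_{k,n}v^{k,n}\Big),\qquad\|v^{k,n}\|\le1,\qquad\beta_{k,n}>0,\qquad\sum_{k,n}\beta_{k,n}<\infty.$$
By Theorem 3.4(ii), it converges in norm to a common fixed point for every scheme satisfying (W) and every regular input, whether or not the operators are nonexpansive.
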